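# The Large-Demand Fleet Size That Protects Instantaneous Assignment from a Changing Set of Bounded-Delay Adversaries Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pickup-and-delivery fleets dispatched by instantaneous assignment, the policy that solves a minimum-cost matching at every step. We ask how many agents per unit of demand keep this policy stable, at large demand, against some positive proportion of bounded-delay adversaries. We prove that no algorithm computes this number, even within an arbitrarily large constant factor. It is also undecidable whether a given ratio of fleet size to demand tolerates any positive proportion of adversaries. The setting is a directed map with Poisson requests, possibly dependent pickups and drop-offs, random tie-breaking, and an adversarial set that may change between requests. Delays of one step suffice. The proof shows that repeated matching can execute a recurrent neural network, which a small proportion of late agents can steer.

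## I. Introduction

Consider a fleet that serves randomly arriving pickup-and-delivery requests, one per agent at a time. Some agents accept their assignments but finish late by a bounded amount. The operator wants a fleet large enough to keep the backlog bounded. Francos, Garces and Gil [1] posed this problem for instantaneous assignment (IA), which repeatedly matches available agents to waiting requests at minimum total travel time.

When agents cooperate and the policy may be chosen freely, the required fleet is governed by an optimal transport problem [3], [4]. For IA, the available conditions leave a gap. Garces et al. [2] give a sufficient fleet size $E[\eta]D_{\max}$ and, for independent pickups and drop-offs, a necessary size $E[\eta]D_{\min}$. Here $E[\eta]$ is the arrival rate, $D_{\max}$ is a service time under random assignment, and $D_{\min}$ is a transport bound. For a proportion $F$ of adversaries with delay bound $\Delta$, the condition proposed in [1] is $N\ge E[\eta](D_{\max}+2\Delta F)$. That paper leaves open which proportions destabilize IA itself. Later work treats location spoofing, deadlines and monitoring [5], [6].

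One would like to replace these bounds by the correct coefficient of $E[\eta]$, computed from the map and the request distribution. We show that this is impossible in general. Our contributions, for the model of Sections II and III and in the limit of large demand, are as follows.

- The number of agents per unit of demand that IA needs to tolerate a positive proportion of adversaries cannot be computed within any constant factor. Every computable sufficient coefficient is therefore too large by an unbounded factor on some maps.
- At a given ratio of fleet size to demand, it is undecidable whether the tolerable proportion is positive. When it is positive, it has no computable positive lower bound.
- Both statements hold on instances where a simple policy with two dedicated groups is stable even if every agent is adversarial. The difficulty thus comes from IA and not from a lack of capacity.

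Long pickups are a known cause of lost throughput in ride-hailing [7]. Undecidability of stability is also known in other models. Gamarnik [8] proved it for constrained random walks and generalized priority policies. Gamarnik and Katz [9] proved it for static-priority networks with deterministic arrivals and services, allowing finite buffers and zero service times. Baeumer and Kresin [10] recently proved it for signed Hawkes processes by embedding a computation in a fluid model. We know of no earlier result of this kind for a dispatch policy. Unlike these results, ours concerns a large-demand limit and not a single system.

We reduce from a theorem of Blondel, Bournez, Koiran and Tsitsiklis [11], which builds on [12], [13]. Our passage between scaled dynamics and stochastic stability follows the fluid method [14]. The new part is the realization of a recurrent network by unmodified minimum-cost matching, in a form that recovers from arbitrary states of the fleet.

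## II. Problem Formulation

### A. Environment and Request Model

The map $\mathcal G$ is a finite, strongly connected directed graph. Each edge takes one step, and $d$ is the shortest-path distance. The numbers of requests arriving at different steps are independent Poisson variables with mean $\lambda=E[\eta]$. Each request independently draws its pickup and drop-off $(\rho,\delta)$ from a joint law $p$ with rational probabilities.

There are $N$ agents. Initially they are available at possible drop-off nodes, and finitely many requests are waiting. In each step, agents that finish a service become available, then new requests arrive, and then assignments are made. An agent at $v$ assigned at step $t$ becomes available at $\delta$ at step $t+d(v,\rho)+d(\rho,\delta)$, plus any delay.

### B. Adversarial Influence Model

Fix an integer $\Delta\ge1$. As in [1], each of the two legs of a service may be delayed by at most $\Delta$ steps, and the adversarial set may change over time. A service with positive delay is *late*.

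**Definition 1.** An *$F$-attack* is a rule for choosing delays, with full knowledge of the past and none of the future, such that at every step at most $FN$ agents are performing late services.

### C. Stability of a Policy

Let $Q_t$ be the number of unassigned requests after step $t$. We work directly with the bounded-backlog property that motivates the workload criterion of [1].

**Definition 2.** A policy is *$F$-stable* if $\sup_t E[Q_t]<\infty$ for every initial state and every $F$-attack.

## III. Policy of Interest

At each step, IA chooses a maximum-cardinality matching between available agents and waiting requests that minimizes the sum of $d(v,\rho)+d(\rho,\delta)$. The choice is uniform among optimal matchings. Assignments are final, and unassigned agents stay in place. All our requests have $d(\rho,\delta)=1$, so minimizing pickup time alone gives the same policy.

**Definition 3.** The *resilient fleet ratio* $\nu^*(\mathcal G,p)$ is the infimum of the numbers $\nu$ with this property: for some $F>0$ and all sufficiently large $\lambda$, IA is $F$-stable for every $N\ge\nu\lambda$.

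The *tolerable proportion* $F^*(\mathcal G,p,\nu)$ is the supremum of the $F\in(0,1]$ such that IA with $N=\lceil\nu\lambda\rceil$ is $F$-stable for all sufficiently large $\lambda$. It is zero if there is no such $F$.

## IV. Background: Saturated Linear Systems and a Drift Criterion

Let $\sigma$ clip each coordinate of a vector to $[-1,1]$. For a rational $D\times D$ matrix $A$, put $f_A(\xi)=\sigma(A\xi)$. The map $f_A$ is *nilpotent* if some iterate $f_A^k$ is identically zero.

**Theorem 1** (Blondel, Bournez, Koiran and Tsitsiklis [11]). *It is undecidable whether $f_A$ is nilpotent.*

Near the origin $f_A$ equals $A$, so it is not nilpotent if $A^D\ne0$. The problem therefore remains undecidable for matrices with $A^D=0$.

**Theorem 2** (Hajek [15]). *Let $V_k\ge0$ be an adapted process with deterministic $V_0$. Suppose that, conditionally on the past, $|V_{k+1}-V_k|$ is stochastically dominated by a fixed variable with a finite exponential moment. Suppose also that the conditional mean of $V_{k+1}-V_k$ is at most a negative constant whenever $V_k$ exceeds a fixed level. Then $\sup_k E[V_k]<\infty$.*

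**Corollary 1.** *Suppose $N$ agents serve a Poisson stream of rate $\lambda$, never idle while a request waits, and finish every service within $S$ steps. If $N>\lambda S$, the expected backlog is bounded.*

*Proof.* If at least $NS$ requests wait, every agent receives an assignment in the next $S$ steps. Apply Theorem 2 at multiples of $S$. ∎

In particular, $\nu^*$ is always finite.

## V. Theoretical Results

We first state the main theorem and its consequences. We then construct a recurrent network, build a map on which IA executes it, and prove instability and stability in turn.

### A. Uncomputability of the Fleet Size and the Tolerable Proportion

**Theorem 3.** *Given a rational $D\times D$ matrix $A$ with $A^D=0$ and an integer $M\ge1$, one can compute a map $\mathcal G$, a law $p$ and a rational $\nu>0$ with the following properties.*

1. *For each rational $F\in(0,1]$ one can compute an integer $k$ such that the following holds if $f_A^k\not\equiv0$. For all sufficiently large $\lambda$, every $N\le M\nu\lambda$ and every initial state, some $F$-attack with one-step delays gives $\liminf_t E[Q_t]/t>0$ under IA.*
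2. *If $f_A$ is nilpotent, there is an $F>0$ such that IA is $F$-stable for all sufficiently large $\lambda$ and every $N\ge\nu\lambda$.*
3. *In either case, a policy with two dedicated groups is $1$-stable for all sufficiently large $\lambda$ and every $N\ge\nu\lambda$.*

**Corollary 2.** *No algorithm that halts on all inputs does any of the following:*

- *(a) approximates $\nu^*(\mathcal G,p)$ within a fixed constant factor;*
- *(b) decides whether $F^*(\mathcal G,p,\nu)>0$;*
- *(c) outputs a positive rational that is at most $F^*(\mathcal G,p,\nu)$ whenever $F^*>0$.*

*Proof.* If $f_A$ is nilpotent, then $\nu^*\le\nu$. Otherwise $\nu^*\ge M\nu$. An approximation within a factor $a$ separates these cases when $M>a^2$, contradicting Theorem 1.

For $M=2$, we have $F^*>0$ exactly when $f_A$ is nilpotent. This proves (b).

For (c), keep $M=2$. Let $F$ be the smaller of $1$ and half the output, and compute $k$ from part 1. If $f_A$ is nilpotent, then $F<F^*$, which forces $f_A^k\equiv0$. Nilpotence is thus equivalent to this single identity between rational piecewise linear maps, and such an identity is decidable. ∎

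### B. A Recurrent Network Driven by Differences

If every request at a node is served, the long-run flow of agents leaving that node equals its arrival rate. A matching can change only the timing of this flow. We therefore need a network whose units respond only to changes in their inputs.

Write $\nabla y(t)=y(t)-y(t-1)$ and $[u]_\kappa=\min(\max(u,0),\kappa)$. A *difference network* has a finite set $U$ of units, rational capacities $\kappa_i>0$ and rational weights $w_{ij\ell}$. Its dynamics are

$$
y_i(t)=\big[u_i[y](t)\big]_{\kappa_i},\qquad
u_i[y](t)=\sum_{j\in U}\sum_{\ell=0}^{2}w_{ij\ell}\,\nabla y_j(t-9-\ell). \tag{1}
$$

An *orbit* starts from twelve consecutive vectors in $\prod_i[0,\kappa_i]$ and then follows (1). An *$\varepsilon$-orbit* $z$ instead follows $z_i(t)=[u_i[z](t)]_{\kappa_i}+e_i(t)$, with errors $|e_i(t)|\le\varepsilon$.

Let $\|\cdot\|$ denote the maximum norm and its operator norm. Our network has a *carrier* unit $c$ of capacity $1$. It also has units $\alpha_i^\pm,\gamma_i^\pm$ for $1\le i\le D$ and units $\beta^\pm$, all of capacity $\kappa=2\|A\|+2$. Define

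$$
b(t)=c(t)-c(t-2),\qquad x_i=\alpha_i^+-\alpha_i^--\beta^++\beta^-.
$$

| Unit | Input at time $t+9$ |
|---|---|
| $c$ | $c(t)-\frac12c(t-1)-\frac12c(t-3)$ |
| $\alpha_i^\pm$ | $(A\nabla x(t))_i\pm b(t)$ |
| $\beta^\pm$ | $\pm b(t)$ |
| $\gamma_i^\pm$ | $\pm\nabla x_i(t)$ |

Each input has the form (1). Define the *readout* $\omega$ and a threshold $\theta$ by

$$
\omega(t)=\sum_i\big(\nabla\gamma_i^+(t)+\nabla\gamma_i^-(t)\big),\qquad \theta=\max(1,\|A\|)^{-D}.
$$

**Lemma 1.** *Let the initial vectors end at time $0$.*

*(a) If $f_A$ is nilpotent, then $\omega(t)\to0$ uniformly over all orbits.*

*(b) For each rational $\varepsilon>0$ one can compute $T_\varepsilon$ such that the following holds whenever $f_A^{T+D+1}\not\equiv0$. Any initial vectors extend to an $\varepsilon$-orbit whose errors vanish from time $T_\varepsilon$ on, and which has $\omega(t)\ge\theta$ for all $t\in[T_\varepsilon,T]$ in one residue class modulo $9$.*

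The proof is in Appendix A. Intuitively, the carrier settles into isolated pulses, and each pulse carries a scaled copy of the system $f_A$. Small errors can slowly remove the existing pulses and then raise a new one that carries any chosen trajectory.

### C. Construction of the Map and the Demand

The construction has two integer parameters $K$ and $W$, chosen below. Requests arrive at pickup node $k$ at rate $\lambda_k n$, where $n$ is a real scale parameter. We call $\lambda_k$ the *rate* of $k$. Drop-off nodes are called *stands*. Two stands, $h$ and $h'$, are the *hubs*.

**Chains.** Unit $j$ has stands $v_{j,0},\dots,v_{j,m_j}$ and pickup nodes $k_{j,0},\dots,k_{j,m_j}$. Each node $k_{j,q}$ with $q\ge1$ has rate $\kappa_j$ and a *lag* in $\{0,1,2\}$. These nodes come in consecutive pairs, with $q$ odd and then even:

- For each nonzero $w=w_{ij\ell}$ there are $\lceil|w|\rceil$ pairs with both lags equal to $\ell$. In each pair, the node with $(-1)^q=\operatorname{sign}w$ has drop-off $v_{i,0}$ with probability $|w|/\lceil|w|\rceil$.
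- If $j$ is one of the units $\gamma_i^\pm$, there are $K$ *readout pairs*. The odd node has lag $0$ and the even node has lag $1$.

Every unit receives at least one pair. Node $k_{i,0}$ has rate

$$
B_i=1+\sum_{j,\ell}|w_{ij\ell}|\,\kappa_j .
$$

All remaining drop-offs from chain nodes are at $h$.

**Source.** A pickup node $s$ sends requests at rate $1$ to each $v_{i,0}$, and at rate $\kappa_i$ to each $v_{i,q}$ with $q\ge1$. The source and the chain nodes are the *circuit nodes*. Let $\Lambda_c$ be their total rate.

**Loops.** Put $L=38+2\Delta$. Pickup nodes $r_0,\dots,r_{10}$ have drop-off $h$. The first ten have rate $R=L^2(\Lambda_c+1)$, and $r_{10}$ has rate $R'=L(\Lambda_c+10R)+1$. Circuit and loop nodes are called *inner*. Let $\Lambda$ be their total rate.

**Outer demand.** A pickup node $g$ has rate $W$ and drop-off $h'$.

These data define $p$, and $\lambda=(\Lambda+W)n$.

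**Roads.** Join each pickup node by one edge to each of its possible drop-offs. A *road of time $\tau$* is a directed path from a stand to a pickup node, with $\tau-1$ edges and new internal vertices. Add the following roads.

| From | To | Time |
|---|---|---|
| $h$ and $h'$ | each circuit node | $9$ |
| $h$ and $h'$ | $r_j$ | $10+j$ |
| $v_{i,0}$ | $k_{i,0}$ | $9$ |
| the odd-indexed one of $v_{i,q-1},v_{i,q}$ | $k_{i,q}$, of lag $\ell$ | $9+\ell$ |
| the even-indexed one of $v_{i,q-1},v_{i,q}$ | $k_{i,q}$, of lag $\ell$ | $10+\ell$ |
| $v_{i,q}$ | $r_0$ | $16$ if $q=0$; $15$ if $q=m_i$; otherwise $18$ |
| $h'$ | $g$ | $22$ |
| $h$ | $g$ | $W>22$ |

The graph is strongly connected. Write $\tau(v,k)=d(v,k)+1$ for the nominal service time.

Every road has time at least $9$. The times of the roads into any one inner node differ by at most $8$, and the hub roads are the shortest. From a chain stand, every route to $r_1,\dots,r_{10}$ or $g$ passes through $h$, which is at distance between $9$ and $18$. These observations give three facts.

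- **(G1)** Every road is a shortest route. If a chain stand $v$ has no road to $k$, then $\tau(v,k)\ge9+\tau(h,k)$.
- **(G2)** From every stand, $g$ is strictly the most expensive pickup node, and $r_{10}$ is strictly the next.
- **(G3)** Including delays, an inner service lasts at most $L$ steps, and any service lasts at most $W+L$ steps.

**Parameters.** Set

$$
C_0=1+6\sum_iB_i,\qquad J=C_0+L,\qquad \Gamma=2D\kappa .
$$

These numbers do not depend on $K$ or $W$. Define the *baseline load* $\bar P=\sum_{k\text{ inner}}\lambda_k\tau_k$. Here $\tau_k=\tau(v_{i,q},k_{i,q})$ if $k=k_{i,q}$, and $\tau_k=\tau(h,k)$ otherwise. Then $\bar P\le20\Lambda$, and $\bar P$ is an affine function of $K$.

We can therefore compute an integer $\mu\ge8$ with $22\mu>L$ and

$$
\frac{L(\bar P+C_0)+K\Gamma}{22\mu-L}\le\frac{K\theta}{4}\qquad\text{for all }K\ge1. \tag{2}
$$

Choose $K$ and then $W$ so that

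$$
K\theta\ge\max\{8C_0,\ 24(\mu+1)M^2J^2\}, \tag{3}
$$

$$
W\ge\max\{L(\Lambda+1)+C_0+1,\ 12(\mu+1)MJ\}. \tag{4}
$$

Finally let $\nu=JW/(\Lambda+W)$, so that $\nu\lambda=JWn$.

### D. Instantaneous Assignment Executes the Network

We examine a window of steps $1,\dots,T$ that starts from an arbitrary state, possibly with services in progress. The length $T$ is fixed, $N/n$ is bounded, and $n\to\infty$. **Within a window, all counts of agents and requests are divided by $n$.**

Call the window *typical* if the following hold at every step, up to an error of $n^{-1/3}$.

- The number of new requests at each pickup node, and of each type, equals its mean.
- Among the new requests at any pickup node that are assigned to agents at any given stand, the number with each drop-off equals its expected share.

All loaded trips have length one, so the matching does not depend on the drop-offs of new requests. These remain independent draws after conditioning on the matching. By Chebyshev's inequality, the window is typical with probability tending to one, uniformly over states and attacks.

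Call the window *loaded* if at least $NT/n$ requests initially wait at $g$. No agent idles in a loaded window.

A step is *clearing* if no inner request is left waiting. Let $P_t$ be the number of agents serving inner requests just after the matching at step $t$. By (G2), at a non-clearing step every available agent is assigned an inner request. Hence

$$
P_t\ge P_{t-1}\quad\text{at every non-clearing step.} \tag{5}
$$

We first show that the loops supply the hub at every step, however the fleet was initially bunched. Available agents at hubs and at chain stands are called *hub agents* and *chain agents*.

**Lemma 2.** *Consider a typical loaded window with a clearing step $t_0$. Suppose the scaled number of agents performing late services never exceeds $1$. Then at every step $t\ge t_0+3L$, some hub agent is assigned a request at $r_0$.*

*Proof.* At a clearing step, $P_t\ge R'-o(1)$. By (5), this holds for all $t\ge t_0$.

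Call a step *sweeping* if no inner request outside $r_{10}$ is left waiting. Suppose $t\ge t_0$ is sweeping and the next $L$ steps are not. Each of the $P_t$ agents becomes available in those steps. By (G2), it takes an inner request outside $r_{10}$. But only $R'-1+o(1)$ such requests arrive, a contradiction. So sweeping steps are at most $L$ apart from $t_0$ on.

Put $a=2L\Lambda_c$. At any step after $t_0+L$, the waiting circuit requests arrived in the last $L$ steps. Each chain agent has just completed a circuit request that arrived in the last $2L$ steps. There are therefore at most $a+o(1)$ waiting circuit requests and at most $a+o(1)$ chain agents. This has two consequences at such steps.

First, if $t$ is sweeping, at least $R-a-o(1)$ hub agents take requests at each of $r_0,\dots,r_9$. Allowing for late services, at least $R-(a+2)$ agents are available at $h$ at each of the steps $t+10,\dots,t+19$.

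Second, suppose at least $z\le R$ agents are available at $h$. Then at least $z-a-o(1)$ hub agents take requests at $r_0$. Indeed, if a request at $r_0$ is left waiting, every hub agent takes a circuit request or a request at $r_0$. If none is left, chain agents have taken at most $a+o(1)$ of them. Thus at least $z-(a+2)$ agents are available at $h$ ten steps later.

Given $t\ge t_0+3L$, choose a sweeping step in $[t-9-L,t-10]$. Apply the first consequence once and the second repeatedly. The number of hub agents taking requests at $r_0$ at step $t$ is at least

$$
R-(L/10+2)(a+2)>0,
$$

since $L\ge40$. ∎

We can now identify the dynamics. An *exit* is an assignment of an agent at $h$ to a request at $g$. An *entry* is an assignment of an agent at $h'$ to an inner request.

**Theorem 4.** *Assume the hypotheses of Lemma 2. Suppose that, with $o(1)$ exceptions, the late services begun in the window are requests from $s$ delayed by one step. Let $\zeta_i(t)$ be the number of these that are nominally due at $v_{i,0}$ at step $t$. Let $a_i(t)$ be the number of agents available at $v_{i,0}$, put $y_i(t)=[a_i(t)-B_i]_{\kappa_i}$, and let $\omega$ be the readout of $y$. For $t\ge t_0+5L$ the following hold.*

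*(a) The values $y_i$ follow the network:*

$$
y_i(t)=\big[u_i[y](t)+\zeta_i(t-1)-\zeta_i(t)\big]_{\kappa_i}+o(1).
$$

*(b) If $t$ is clearing, then $P_t\ge\bar P+K\omega(t-9)-o(1)$.*

*(c) If $t$ is clearing and $t+L\le t'\le T$, then*

$$
\sum_{j=t+L}^{t'}P_j\le(t'-t)(\bar P+C_0)+K\Gamma+o(1).
$$

*(d) Only hub agents are assigned to $g$. The numbers of exits and entries are $(P_{t-1}-P_t)^+$ and $(P_t-P_{t-1})^+$, respectively.*

*Proof.* Consider a step from $t_0+3L$ on, and fix a hub agent assigned to $r_0$. Every circuit request is assigned, since otherwise this agent could reduce its cost from $10$ to $9$.

Every chain agent uses a direct road. If one took a request at $k$ without a road, exchanging its request with that of the fixed hub agent would change the cost by at most

$$
18+\tau(h,k)-\big(9+\tau(h,k)\big)-10=-1,
$$

by (G1). So each chain agent takes an adjacent chain request or a request at $r_0$. Hub agents take all other circuit requests.

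Give an adjacent pair $(v,k)$ in a chain the weight

$$
\tau(v,r_0)+9-\tau(v,k)-10. \tag{6}
$$

This is the saving from sending $v$ to $k$ and a hub agent to $r_0$, instead of the reverse.

The matching inside each chain has maximum weight. Otherwise an alternating path or cycle improves it and changes its size by at most one. This change extends to the whole assignment. A released chain agent takes a request at $r_0$, and a released chain request goes to a hub agent. If the size increases, the displaced hub agent takes the freed request at $r_0$. If the size decreases, we use the fixed hub agent and its request. The total cost falls by the gain in weight, a contradiction.

After step $t_0+4L$, all waiting circuit requests are new, and each stand $v_{i,q}$ with $q\ge1$ holds $\kappa_i+o(1)$ agents. Appendix B shows that the maximum-weight flows are then, up to $o(1)$,

$$
v_{i,0}\to k_{i,0}:\ \min(a_i,B_i),\qquad
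v_{i,q-1}\to k_{i,q}:\ y_i,\qquad
v_{i,q}\to k_{i,q}:\ \kappa_i-y_i . \tag{7}
$$

Now let $t\ge t_0+5L$, and consider $k=k_{j,q}$ with $q\ge1$ and lag $\ell$. By (7) and the road times, up to $o(1)$,

$$
\begin{aligned}
\text{completions from }k\text{ at step }t&=\kappa_j+(-1)^q\,\nabla y_j(t-9-\ell),\\
\text{agents serving }k\text{ after step }t&=\kappa_j\tau_k-(-1)^q\,y_j(t-9-\ell).
\end{aligned} \tag{8}
$$

Weight the first line by the drop-off probabilities and add the arrivals from $s$. This gives

$$
a_i(t)=B_i+u_i[y](t)+\zeta_i(t-1)-\zeta_i(t)+o(1),
$$

which proves (a).

In the second line of (8), the variable terms cancel in every pair with equal lags. The readout pairs contribute $K\omega(t-9)$ in total. Requests at $s$ and $k_{i,0}$ always have nominal time $9$. So the number of agents serving circuit requests, excluding overdue agents, is the circuit part of $\bar P$ plus $K\omega(t-9)+o(1)$.

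At a clearing step, every request at $r_j$ that arrived in the last $10+j$ steps has been assigned and is still in service. This proves (b).

For (c), the readout terms telescope to at most $K\Gamma$. Every loop request in service during $[t+L,t']$ was assigned after the clearing step $t$, so it arrived in $(t,t']$. A request at $r_j$ has nominal time $10+j$ unless a chain agent serves it. By (7), chain $i$ sends $(a_i-B_i)^++o(1)\le B_i+o(1)$ agents to $r_0$ per step. All but $o(1)$ come from its end stands and need at most $6$ extra steps. Overdue agents add at most $1$ to each $P_j$. Summing these contributions proves (c).

Finally, $P_t-P_{t-1}$ is the number of entries minus the number of exits. An entry and an exit cannot occur together, since exchanging their requests would save $W-22$. This proves (d). ∎

Intuitively, one surplus agent at the start of a chain shifts every assignment along it. Each shift moves a drop-off by one step, so the chain amplifies and distributes the signal. The readout makes the inner load fluctuate. A rise draws agents in from $h'$ over short roads, and a fall sends agents back over the road of time $W$.

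### E. Instability under an Arbitrarily Small Proportion of Adversaries

*Proof of Theorem 3, part 1.* Here $N/n\le MJW$. We write $C$ for constants that are computable from the instance and $F$, and that do not depend on $T$ or $n$. We choose $T$ below and take $k=T+D+1$.

We show that in a typical loaded window an attack keeps the number $S$ of assignments at $g$ within

$$
S\le WT/2+C. \tag{9}
$$

No request at $g$ is assigned before the first clearing step $t_0$. We may therefore assume that $t_0$ exists and that the window extends beyond the preparation described next. Since $P_{t_0}\ge R'-o(1)$, we have $N\ge n$.

*Steering the network.* Put $\bar\zeta=F/(40|U|)$. Choose a rational $\varepsilon>0$ with $\varepsilon\sum_{j,\ell}|w_{ij\ell}|\le\bar\zeta$ for every $i$.

From step $t_0+5L$, delay $\bar\zeta$ of the newly assigned source requests bound for each $v_{i,0}$ by one step. At step $t_1=t_0+5L+9$, read the last twelve values of $y$. Extend them to the $\varepsilon$-orbit $z$ of Lemma 1(b), with errors $e$, and set $e(t)=0$ for $t\le t_1$. For $t\ge t_1$ use

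$$
\zeta_i(t)=\bar\zeta-\sum_{j,\ell}w_{ij\ell}\,e_j(t-9-\ell).
$$

This agrees with the delays already chosen, so the rule is causal. Since $0\le\zeta_i\le2\bar\zeta$, enough source requests are available. A delayed source service lasts ten steps, so the unscaled number of late services in progress is at most $20|U|\bar\zeta n\le FN/2$. Counts are rounded down. In an atypical window, the attack omits any prescribed delay that is infeasible.

For $t>t_1$ we have $\zeta_i(t-1)-\zeta_i(t)=u_i[e](t)$. Theorem 4(a) and induction give $y=z-e+o(1)$. Hence there is a time $t_*\le t_0+C$ after which

$$
\omega(t-9)\ge\theta-o(1)
$$

on one residue class modulo $9$, until the end of the window.

*Sustained service at $g$ forces exchanges.* Suppose an agent starts trips from $h'$ to $g$ at steps $t,t+22,\dots,t+22\mu$, all after $t_*$. These steps are clearing, and they cover every residue modulo $9$. By Theorem 4(b), $P$ is at least $\bar P+K\theta-o(1)$ at one of them.

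By Theorem 4(c), (2) and (3), at some step in $[t+L,t+22\mu]$ we have

$$
P\le\bar P+C_0+K\theta/4+o(1)\le\bar P+3K\theta/8+o(1).
$$

By Theorem 4(d), the interval contains at least $K\theta/2$ entries and exits.

*Counting assignments.* A *transfer* is an entry, an exit, or the completion of a trip to $g$ that did not start at $h'$. An agent exits at most once in $W$ steps, so there are at most $MJT+C$ exits after $t_*$. Each of the other two kinds exceeds the number of exits by at most $N/n$. The number $X$ of transfers after $t_*$ therefore satisfies $X\le3MJT+C$.

Divide the time after $t_*$ into blocks of $22(\mu+1)$ steps. An agent starts at most $\mu+1$ trips to $g$ in a block. Call a block *active* if some agent starts $\mu+1$ consecutive trips from $h'$ to $g$ in it. There are at most $2X/(K\theta)$ active blocks.

In any other complete block, every agent that starts a trip to $g$ has a transfer. Otherwise it would repeat the $22$-step trip throughout the block. Consequently,

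$$
\begin{aligned}
S&\le(\mu+1)X\Big(1+\frac{2MJW}{K\theta}\Big)+C\\
&\le T\Big(3(\mu+1)MJ+\frac{6(\mu+1)M^2J^2W}{K\theta}\Big)+C .
\end{aligned}
$$

By (3) and (4), this proves (9).

*Linear growth.* Choose $T$ so that the constant in (9) is at most $WT/8$. In a typical loaded window, the backlog at $g$ then grows by at least $WT/4$. In any window it falls by at most $MJWT$. For large $n$, its increment over a loaded window, truncated above at $WT/4$, is thus bounded and has conditional mean at least $WT/8$.

Repeat the attack in successive windows. Apply Azuma's inequality to the truncated increments, stopped at the first window that is not loaded. From a sufficiently high backlog, with probability at least $1/2$, all windows are loaded and the backlog grows linearly. From any initial state, one Poisson batch reaches that level with positive probability. Hence $\liminf_t E[Q_t]/t>0$. ∎

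### F. Sufficient Conditions on the Fleet Size

*Proof of Theorem 3, part 2.* By (G3) and Corollary 1, IA is $1$-stable if $N/n>(W+L)(\Lambda+W)$. We may therefore assume

$$
JW\le N/n\le(W+L)(\Lambda+W).
$$

Consider any sequence of states and $F$-attacks with $n\to\infty$ and $F\to0$. The scaled number of late services in a window is $o(1)$, so Theorem 4 applies with $\zeta=0$. Constants $C$ now depend only on the instance.

Let $q^{\rm in}$ and $q^g$ be the scaled inner and outer backlogs, and set

$$
V=q^g+(W+1)q^{\rm in}.
$$

We claim that a typical window with $V_0\ge(W+2)NT/n$ satisfies

$$
V_T-V_0\le-T+C. \tag{10}
$$

*Non-clearing steps.* During a run of non-clearing steps, every agent becomes available within $W+L$ steps. It then starts an inner service at least once every $L$ steps. By (4), $N/n\ge L(\Lambda+1)$. A run of $j$ such steps therefore decreases $q^{\rm in}$ by at least $j-C$. It increases $q^g$ by $Wj+o(1)$, so it decreases $V$ by at least $j-C$.

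This proves (10) if there is no clearing step. Otherwise let $t_0$ be the first one. Then $V_{t_0}-V_0\le-t_0+C$. The same estimate shows that later clearing steps are at most $C$ apart, and that $q^{\rm in}\le C$ after $t_0$. Clearing also requires $q_0^{\rm in}\le NT/n$, so the window is loaded.

It remains to show that at least $(W+1)(T-t_0)-C$ requests at $g$ are assigned after $t_0$.

*Exits are few.* By Theorem 4(a) and the Lipschitz continuity of (1), $y$ stays within $o(1)$ of an exact orbit during the window. By Lemma 1(a), there is a clearing step $t_1\in[t_0+5L,t_0+C]$ from which $K|\omega(t-9)|\le1/2$. If the window ends before $t_1+L$, there is nothing left to prove.

Theorem 4(b) and (5) give $P_t\ge\bar P-1$ for all $t\ge t_1$. By Theorem 4(d), the number of exits at a step $t>t_1$ is at most $P_{t-1}-\bar P+1$. Put $T'=T-t_1$. Theorem 4(c) now yields

$$
\sum_{t=t_1+1}^{T}P_t\le(\bar P+C_0)T'+C,\qquad
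\text{exits after }t_1\le(C_0+1)T'+C. \tag{11}
$$

*The outer backlog decreases.* No agent idles, so by (11) agents spend at least $(JW-\bar P-C_0)T'-C$ steps serving $g$ after $t_1$. Let $S$ be the number of assignments at $g$ after $t_1$. Each has nominal time $22$, except exits, which have nominal time $W$. Overdue agents account for at most $T'$ further steps, and services already in progress account for at most $C$. Thus

$$
22S+W(C_0+1)T'+T'\ge(JW-\bar P-C_0)T'-C .
$$

We have $J=C_0+L$, $L\ge40$ and $W\ge\bar P+C_0+1$. Therefore $22S\ge38WT'-C$, and so $S\ge(W+1)T'-C$. This proves (10).

*Conclusion.* Fix $T$ so that the right side of (10) is at most $-2$. The positive part of $V_T-V_0$ is at most $W+1$ times the scaled number of arrivals, which is uniformly integrable. So along the sequence, eventually

$$
E[V_T-V_0]\le-1 .
$$

The sequence was arbitrary. Hence there are $F>0$ and $n_0$ for which this bound holds for all $n\ge n_0$, all $N$ in the range considered, all $F$-attacks and all states with $V_0\ge(W+2)NT/n$. The absolute increment of $V$ is at most a constant plus a multiple of a Poisson variable. Theorem 2 bounds $E[V]$ at multiples of $T$, and hence at all steps. ∎

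*Proof of Theorem 3, part 3.* Send $\lceil(22+2\Delta)(W+1)n\rceil$ agents to $h'$ and let them serve only $g$. Let the rest serve only inner requests. Since $N\ge JWn$, (4) shows that for large $n$ the second group has at least $L(\Lambda+1)n$ agents. Services in the two groups last at most $22+2\Delta$ and $L$ steps, respectively, whatever the delays. Corollary 1 applies to each group. ∎

## VI. Conclusion

On directed maps with general request laws, the large-demand fleet size that protects IA from a changing set of bounded-delay adversaries cannot be computed within any constant factor. Nor can one decide whether a given fleet ratio tolerates a positive proportion of them. In this setting, the question left open in [1] has no general algorithmic answer. Tight sizing rules must restrict the map, the demand or the adversary, or else change the policy.

Our construction uses one-way roads and dependent pickups and drop-offs, and our attack changes the adversarial set between requests. The corresponding questions remain open for two-way maps, independent pickups and drop-offs, a fixed adversarial set, and fully cooperative fleets. We also do not settle decidability for a single prescribed triple $(\lambda,N,F)$.

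## Appendix A: Proof of Lemma 1

Since $|b|\le1\le\kappa$, we have $\beta^+(t+9)-\beta^-(t+9)=b(t)$. Clipping is monotone and $1$-Lipschitz, so $\alpha_i^+(t+9)-\alpha_i^-(t+9)$ lies between $0$ and $2b(t)$. Hence

$$
\|x(t+9)\|\le|b(t)|\le1. \tag{12}
$$

If $\|x(t)\|,\|x(t-1)\|\le1$, the inputs of the units $\alpha_i^\pm$ do not exceed $\kappa$. For $b\ne0$ we have $(a+b)^+-(a-b)^+-b=b\,\sigma(a/|b|)$. So in this case

$$
x(t+9)=b(t)\,\sigma\!\left(\frac{A\nabla x(t)}{|b(t)|}\right)\quad\text{if }b(t)\ne0. \tag{13}
$$

**Part (a).** Consider first an orbit defined at all integer times. Since $c(t+9)\le c(t)$, the limit $\bar c(t)=\lim_{j\to-\infty}c(t+9j)$ exists. It has period $9$ and satisfies the carrier recursion. Thus $\bar c(t)>0$ forces $\bar c(t-1)=\bar c(t-3)=0$. Since $c\le\bar c$, we obtain

$$
c(t)c(t-1)=c(t)c(t-3)=0\quad\text{for all }t.
$$

It follows that $c$ and $b$ have period $9$. Expanding the product also gives $b(t)b(t-1)=0$.

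If $b(t)=0$, then $x(t)=0$ by (12) and periodicity. If $b(t)\ne0$, then $x(t-1+9j)=0$ for every $j$. By (13), the vectors $\xi_j=x(t+9j)/|b(t)|$ then satisfy $\xi_{j+1}=\pm f_A(\xi_j)$ for all integers $j$. The map $f_A$ is odd and nilpotent, so all these vectors vanish. Hence $x\equiv0$ and $\omega\equiv0$.

Suppose now that orbits had $|\omega|\ge\varepsilon>0$ at arbitrarily late times. Shift those times to zero and take a pointwise convergent subsequence. The limit is an orbit on all integers with $\omega(0)\ne0$, a contradiction.

**Part (b).** If $\|\xi\|\le\theta$, no clipping occurs in the next $D$ iterations, so $f_A^D(\xi)=A^D\xi=0$. The hypothesis therefore gives a trajectory $\xi_{j+1}=f_A(\xi_j)$ in $[-1,1]^D$ with $\|\xi_j\|>\theta$ for $0\le j\le T$.

For $t\ge0$, put $(c(t),x(t))=(1,\xi_{t/9})$ if $9$ divides $t$, and $(0,0)$ otherwise. Define the other units from time $12$ on by their inputs. This is consistent with the definition of $x$, by (12) and (13):

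- At $t\equiv0\pmod9$, we have $b=1$ and $\nabla x=\xi_{t/9}$.
- At $t\equiv2\pmod9$, we have $\nabla x=0$.
- At all other times, $b=0$.

We obtain an orbit $y^*$ with $\omega(9j+9)=\|\xi_j\|_1\ge\theta$ for $1\le j\le T$. No input exceeds its capacity, so $ay^*$ is also an orbit for every $a\in[0,1]$.

Starting from any initial vectors, we build $z$ in two phases, using a small rational $\varepsilon'>0$.

First multiply every update by $1-\varepsilon'$. Then $c(t+9)\le(1-\varepsilon')c(t)$, and (12) still holds. All inputs and outputs therefore decay geometrically at a known rate. Once twelve consecutive vectors have norm at most $\varepsilon'$, set $z=0$ for the next $24$ steps.

Next follow a time shift of $y^*$, multiplied by a factor that rises from $0$ to $1$ in increments of at most $\varepsilon'$ and then stays at $1$.

The recursion (1) is Lipschitz and has memory twelve. So all errors are at most a computable constant times $\varepsilon'$, and they vanish twelve steps after the factor reaches $1$. Taking $\varepsilon'$ small enough gives the required $\varepsilon$-orbit and a computable $T_\varepsilon$ that does not depend on $T$. ∎

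## Appendix B: The Matching in a Chain

We prove (7), omitting the unit index. First take exact supplies. There are $a\ge0$ agents at $v_0$ and $B$ requests at $k_0$. For $1\le q\le m$, there are $\kappa$ agents at $v_q$ and $\kappa$ requests at $k_q$. The adjacency graph is the path

$$
k_0-v_0-k_1-v_1-\cdots-k_m-v_m ,
$$

and $m\ge2$ is even.

Give $k_0$ the formal lag $-1$. The weight (6) is then the sum of a value for the pickup node and a value for the stand. A node of lag $\ell$ has value $3-\ell>0$. Stand $v_m$ has value $1$, stand $v_0$ has value $2$, and each interior stand has value $4$ or $5$. The total weight is therefore a combination, with positive coefficients, of these quantities:

1. the amount matched at each pickup node;
2. the total amount matched;
3. the total amount matched at $v_0,\dots,v_{m-1}$;
4. the amount matched at each interior stand.

Put $y=[a-B]_\kappa$. The flow (7) maximizes all of them simultaneously. It matches $\min(a,B)$ at $k_0$, all other requests, and all interior agents. For the third quantity it attains $\min\{a+(m-1)\kappa,\ B+m\kappa\}$.

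Every optimal flow must then maximize each quantity, which fixes the amount matched at every vertex. On a path, these amounts determine the edge flows. So (7) is the unique optimum of the linear program.

Before scaling, the matching program has an integral optimum, so an optimal matching also solves the linear program. As the supplies converge, every limit of optimal flows is optimal for the limiting supplies. Uniqueness and compactness therefore give (7) with error $o(1)$, uniformly for bounded $a$. ∎
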